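# Straggler-Resilient Federated Learning without Smoothness: The Optimal Trade-off Between Statistical Accuracy and Wall-Clock Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, the fast clients often hold too little data to train an accurate model, so the server must wait for stragglers. For smooth losses, the data of fast clients is known to reduce this waiting. We show that smoothness is unnecessary, and we determine the optimal trade-off for every profile of client speeds. We consider Lipschitz convex and strongly convex losses in the high-dimensional parallel oracle model. Let $\tau_m$ be the response time of the client holding the $m$-th fastest sample. Up to polylogarithmic factors, the minimax excess risk at time $t$ equals the statistical accuracy of
$$n(t)=\min_{m\ge1}\ m\max\{1,t/\tau_m\}$$
samples. Thus $m$ very fast samples and $R$ rounds with sufficiently many stragglers are worth $mR$ samples. We prove that schedules which use the fast clients only for a warm start obtain $O(m+R)$. Our algorithm runs stochastic subgradient descent on mixtures containing a few slow samples and extrapolates to the mixture containing only slow samples. This cancels the dependence on the fast data, which can then be reused. The algorithm uses quasi-polynomial batches of queries. Polynomial batches come arbitrarily close to the optimal exponent.

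## 1 Introduction

Federated learning trains a model on data that stays on the clients' devices. These devices differ widely in speed. A server that waits for all of them moves at the pace of the slowest, and a server that drops the slow ones loses their samples.

Reisizadeh et al. (2020) proposed to study this conflict through statistical accuracy. Their method, FLANP, trains on the fastest clients until their data has nothing more to offer, doubles the cohort, and continues from the current model. Their analysis assumes smooth, strongly convex losses, and the number of rounds in each stage is proportional to the condition number. It leaves open a basic question: *how often must one wait for a slow client in order to benefit from its data?*

We answer this question for general convex losses, where there is no condition number. In high dimension, accuracy $1/\sqrt n$ requires $\Omega(n)$ sequential rounds of subgradient queries, even if every round contains superpolynomially many queries (Nemirovski, 1994; Woodworth et al., 2018; Bubeck et al., 2019). Some clients must therefore take these sequential steps. The fast clients have the time but lack the samples, and repeated passes over a small sample can overfit (Amir et al., 2021; Vansover-Hager et al., 2025). We show that they can nevertheless take almost all the steps. Simultaneously for every $m$, it suffices to wait $\tilde O(n/m)$ times for samples outside the fastest $m$.

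The main idea is as follows. Consider $k$ steps of a one-pass solver, run on a random mixture of $a$ slow samples and $k-a$ fast ones. Let $U_a$ be its mean output. The value $U_k$ does not depend on the fast data, but computing it directly means waiting $k$ times. We prove that polynomial extrapolation from $U_0,\ldots,U_D$ recovers $U_k$ with error exponentially small in $D$. This requires waiting only $D$ times, and the solver need not even be continuous. A little Gaussian noise hides the remaining error, after which the fast data can be treated as fresh. We apply this construction recursively, at every scale of speed.

Our contributions are:

- We give a meta-algorithm, FLEX (Federated Learning by EXtrapolation). It reaches excess risk $O(1/\sqrt n)$ with $O(n)$ samples in time $\tilde O(n\max_{m\le O(n)}\tau_m/m)$.
- We prove a lower bound for all randomized asynchronous algorithms. It determines the minimax risk up to polylogarithmic factors for all client speeds and local sample sizes, with or without strong convexity.
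- We show that warm-start schedules such as FLANP cannot attain this rate. With $N$ clients whose response times are exponentially distributed, FLEX is faster than all such schedules by a factor $\tilde\Omega(N)$.

These results concern sequential time when large batches of queries can be evaluated in parallel. The total work of FLEX is far too large for practical use.

**Related Work.** FLANP builds on adaptive sample size methods (Mokhtari and Ribeiro, 2017). Distributed variance reduction (Lee et al., 2015) and statistical preconditioning (Hendrikx et al., 2020; Sokolov et al., 2026) also use a small sample to save rounds on a large one. All of these assume smoothness. Chen et al. (2026) treat nonsmooth sample averages under a bound on the local variation of subgradients. Arjevani and Shamir (2015) prove round lower bounds for nonsmooth losses, but do not charge for local computation. Tyurin and Richtárik (2023, 2024) obtain optimal time complexities for heterogeneous workers with unlimited fresh samples. In their model a fast worker never runs out of data.

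The closest technique is that of Jin et al. (2025). For smooth finite sums, they reuse a sample across subproblems by solving each one to high accuracy and adding noise. Saks and Zhou (1999) recycle randomness in a related way. We take the noise step from these works. Their route to high accuracy is unavailable here, because nonsmooth subproblems cannot be solved in logarithmically many rounds. Our replacement is the extrapolation in Proposition 1. Its proof uses the decomposition of Hoeffding (1948), and the estimator is related to higher-order influence functions (Robins et al., 2008). Our lower bounds adapt Nemirovski's function and the random-direction argument of Woodworth and Srebro (2016). To our knowledge, no earlier method divides the number of slow subgradient rounds by the size of the fast sample for general Lipschitz convex losses.

## 2 Federated Learning Setup

There are $N$ nodes. Node $i$ holds $s_i$ samples and cannot draw more. All samples are independent with a common law $\mathcal P$ on a space $\mathcal Z$. Models lie in the unit ball $\mathcal X\subset\mathbb R^d$. The goal is to minimize
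$$L(w)=\mathbb E_{z\sim\mathcal P}\,\ell(w,z).$$
We write $w^*$ for a minimizer and $L^*=L(w^*)$. The letters $c,C$ denote positive absolute constants.

**Assumption 1.** Each $\ell(\cdot,z)$ is convex on $\mathcal X$, with a jointly measurable subgradient $g(w,z)$ of norm at most $1$. The risk $L$ is finite and $\mu$-strongly convex for a known $\mu\in[0,1/2]$.

**Statistical Accuracy.** With $n$ samples and unlimited computation, the minimax excess risk has order
$$V_n=\min\{1/\sqrt n,\ 1/(\mu n)\};$$
see Agarwal et al. (2012). For $\mu=0$ the second term is infinite.

**System Heterogeneity Model.** A *query* specifies a point $w\in\mathcal X$ and the index of a sample $z$. Its answer is $(\ell(w,z),g(w,z))$. Whenever node $i$ is idle, the server may give it a batch of at most $Q$ queries on its own samples. The answers arrive after a known time $T_i>0$. Nodes work asynchronously, and all other computation and communication is free. In particular, the model includes methods with local updates.

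Rank the samples by the response times of their owners, and call these times $\tau_1\le\tau_2\le\cdots$. Set $\tau_m=\infty$ for $m>\sum_i s_i$. The *effective sample size* at time $t$ is
$$n(t)=\min_{m\ge1}\ m\max\{1,t/\tau_m\}.\tag{1}$$
Let $\mathcal E(t)$ be the minimax value of $\mathbb E L(\hat w)-L^*$. The infimum is over randomized algorithms that output $\hat w\in\mathcal X$ by time $t$. The supremum is over problems satisfying Assumption 1.

## 3 Interleaved Node Participation Approach

We first describe a meta-algorithm for an arbitrary one-pass solver, and then choose the solver.

### 3.1 FLEX: A Straggler-Resilient Meta-Algorithm

Let $B$ and $S$ be disjoint collections of independent samples from $\mathcal P$. Think of $B$ as slow and $S$ as fast. An *$a$-mixture* is an ordered list of $k$ samples with distinct indices, of which $a$ come from $B$ and $k-a$ from $S$.

For a vector-valued function $\phi$ on $\mathcal Z^k$, let $U_a[\phi]$ be its average over all $a$-mixtures. The average $U_k[\phi]$ does not involve $S$. Define
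$$\operatorname{Ext}_D(u_0,u_1,\ldots)=\sum_{i=0}^{\min\{D,k\}}\binom ki\sum_{a=0}^i(-1)^{i-a}\binom ia u_a.\tag{2}$$
This is the value at $a=k$ of the polynomial interpolating $u_0,\ldots,u_{\min\{D,k\}}$.

**Proposition 1.** *Suppose that $\rho>1$ and*
$$\rho^2\frac{k}{|B|}+(1+\rho)^2\frac{k}{|S|}\le1.\tag{3}$$
*Then every square-integrable $\phi$ satisfies*
$$\mathbb E\big\|\operatorname{Ext}_D(U_0[\phi],U_1[\phi],\ldots)-U_k[\phi]\big\|\le\frac{\rho^{-D}}{\rho-1}\big(\mathbb E\|\phi\|^2\big)^{1/2}.$$

The coefficients in (2) grow like $k^D$ for fixed $D$. The error bound is nevertheless independent of $k$ and of the dimension.

We now build a recursion from this estimate. Fix integers $J\ge1$ and $\lambda\ge2$, and a real number $\rho>1$. Set
$$h=\Big\lceil\frac4{\rho-1}\Big\rceil,\qquad n=h\lambda^J,\qquad b_0=1,\qquad k_j=\lambda b_{j-1},\qquad b_j=\lceil\rho^3k_j\rceil.$$
The noise level, tolerance, extrapolation degree and number of repetitions are
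$$\sigma=\frac1{20n^2\sqrt d},\qquad \delta=\frac{(\sigma/2)^J}{8n^2},\qquad D=\Big\lceil\frac{\log(h/\delta)}{\log\rho}\Big\rceil,\qquad W=\Big\lceil\frac{2(3k_J)^{2D}}{\delta^2}\Big\rceil.$$

Let $\mathrm{Update}:\mathcal X\times\mathcal Z\to\mathcal X$ be a measurable rule that uses one query. A *block* of level $j$ takes a model and $b_j$ samples. It returns a pair in $\mathcal X^2$, which plays the role of the last and average iterates of $\lambda^j$ updates.

A *chain* of $r$ blocks starts from a model $w_0$ and splits its samples into consecutive batches $B_1,\ldots,B_r$. It computes $(w_i,v_i)=\mathrm{Block}_j(w_{i-1};B_i)$ and returns $(w_r,\frac1r\sum_i v_i)$. We write $\Pi$ for Euclidean projection.

> **Algorithm 1: FLEX**
>
> **Allocation.** Going from the fastest sample to the slowest, form disjoint *pools* $S_1,\ldots,S_J$ with $|S_j|=hb_j$. Then take $hb_J$ further samples.
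>
> **$\mathrm{Block}_0(w;z)$.** Return $(\mathrm{Update}(w,z),w)$.
>
> **$\mathrm{Block}_j(w;B)$ for $j\ge1$.**
> 1. For each $a=0,\ldots,\min\{D,k_j\}$, draw $W$ independent uniform $a$-mixtures of length $k_j$ from $B$ and $S_j$.
> 2. On all these mixtures in parallel, run a chain of $\lambda$ level-$(j-1)$ blocks from $w$. Use independent internal randomness.
> 3. Let $\hat U_a$ be the average output over the $a$-mixtures. Put $Y=\operatorname{Ext}_D(\hat U_0,\hat U_1,\ldots)$, with $k=k_j$.
> 4. Return $\Pi_{\mathcal X^2}(Y+\sigma\xi)$, with a new $\xi\sim\mathcal N(0,I_{2d})$.
>
> **Output.** Run a chain of $h$ level-$J$ blocks from $w_0$ on the $hb_J$ further samples. Output its second component.

Every level-$j$ block uses the same pool $S_j$. To analyze this reuse, we compare FLEX with an *ideal process* that has no pools.

Its level-$0$ blocks are the same. At level $j$, let $\psi(z_1,\ldots,z_{k_j})$ be the mean output, over internal randomness, of a chain of $\lambda$ ideal level-$(j-1)$ blocks from $w$. The ideal block returns
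$$\Pi_{\mathcal X^2}\big(U_{k_j}[\psi]+\sigma\xi\big).$$
It uses only its own batch $B$.

**Proposition 2.** *Fix any rule $\mathrm{Update}$ and any $w_0$. Given the data, consider the conditional laws of the outputs of FLEX and of the ideal process. Their expected total variation distance is at most $1/(8n)$.*

### 3.2 FLEX via SGD

From now on we use projected stochastic subgradient descent:
$$\mathrm{Update}(w,z)=\Pi_{\mathcal X}\big(w-\eta g(w,z)\big).$$
Its usual potential function is convex in the last and average iterates. The averaging in the ideal process therefore preserves its guarantee.

## 4 Theoretical Results

### 4.1 Optimization Guarantees

A *dependency path* is a sequence of queries in which each query point is computed using the answer to the preceding query.

**Theorem 1.** *Under Assumption 1, FLEX via SGD uses only the $M\le6\rho^{3J}n$ fastest samples. Put $\Gamma=4h\lambda\rho^{3J}D$.*

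1. *For every $\eta\ge1/n$, its output satisfies*
$$\mathbb E L(\hat w)-L^*\le\frac{\|w_0-w^*\|^2}{2\eta n}+\eta.$$
2. *For every $m$, each dependency path contains at most $\Gamma n/m$ queries to samples of rank at least $m$.*
3. *It makes at most $Q_0=n((D+1)W)^J$ queries. If $Q\ge Q_0$, it finishes within time*
$$2(J+1)\Gamma\, n\max_{m\le M}\frac{\tau_m}{m}.$$

Taking $w_0=0$ and $\eta=1/\sqrt n$ gives excess risk at most $3/(2\sqrt n)$. We use two choices of parameters.

| Choice | $n$ | Bound on $M$ | $\Gamma$ | $Q_0$ |
|---|---|---|---|---|
| (A) $\lambda=2$, $\rho=1+1/J$ | $J2^{J+2}$ | $121n$ | $O(\log^3n\,\log(dn))$ | $(dn)^{O(\log^4n)}$ |
| (B) fixed $J\ge3$, integer $\rho\ge5$, $\lambda=\rho^J$ | $\rho^{J^2}$ | $6n^{1+3/J}$ | $O(J^3n^{4/J}\log(dn))$ | $(dn)^{O(J^4)}$ |

For $\mu=0$, choice (A) reaches the statistical accuracy of the data it uses, up to a constant factor. Yet a dependency path visits the slower half of that data only polylogarithmically many times.

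### 4.2 Wall-Clock Time Analysis

Our main theorem shows that this participation pattern is optimal.

**Theorem 2.** *Fix any response times, local sample sizes and deadline $t$. Put $\nu=n(t)$ and $\Lambda=2+Q\sum_i t/T_i$.*

*(a) If $Q\ge(2d\nu)^{C\log^4(2\nu)}$, then*
$$\mathcal E(t)\le C\log^7(2d\nu)\,V_\nu.$$

*(b) For every $\gamma>0$ there is a constant $C_\gamma$ such that, if $Q\ge(2d\nu)^{C_\gamma}$, then*
$$\mathcal E(t)\le C_\gamma\,\nu^\gamma\log^3(2d\nu)\,V_\nu.$$

*(c) For every $Q$, if $d\ge C\nu^4\log(\nu\Lambda)$, then*
$$\mathcal E(t)\ge cV_\nu.$$

The dimension required in (c) is only logarithmic in $Q$, so the conditions are compatible. For example, suppose that $\nu$ is large, $d=\nu^5$, $Q$ equals the threshold in (a), and $\sum_i t/T_i$ is polynomial in $\nu$. Then
$$\mathcal E(t)=\tilde\Theta(V_{n(t)}).$$

To interpret (1), take $\mu=0$ and suppose there is enough data. If all nodes have equal speed, accuracy $\varepsilon$ requires $\Omega(\varepsilon^{-2})$ rounds despite the large batches. If $m\ll\varepsilon^{-2}$ samples lie on sufficiently fast nodes, the other nodes need only $\tilde\Theta(1/(m\varepsilon^2))$ rounds.

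Warm starts cannot give this improvement. Call an algorithm *$(m,R)$-staged* if it has two phases. The first uses only a fixed set of $m\ge1$ samples, with arbitrary adaptivity. The second has at most $R$ synchronous rounds of queries to any samples.

**Proposition 3.** *Let $\mu=0$, $\Lambda\ge2$ and $d\ge C(m+R)^3\log((m+R)\Lambda)$. Every randomized $(m,R)$-staged algorithm making at most $\Lambda$ queries has worst-case expected excess risk at least $c/\sqrt{m+R}$.*

By a *warm-start schedule* we mean a method that trains on growing cohorts of the fastest nodes, with the members of a cohort stepping in lockstep. FLANP has this form when each local step is counted as a round. For every $m$, such a schedule is $(m,\lfloor t/\tau_{m+1}\rfloor)$-staged.

We finish with the exponential speed model of Reisizadeh et al. (2020).

**Corollary 1.** *Let $\mu=0$ and $s_i=s$, with $Ns$ large. Let the $T_i$ be independent exponential variables of mean one. If $Q\ge Q_0$, FLEX with choice (A) attains excess risk $O(V_{Ns})$ in expected time*
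$$O\big((s+\log^2N)\log^5(dNs)\big).$$
*A warm-start schedule that guarantees this accuracy with at most $\Lambda$ queries needs expected time $\Omega(Ns)$, provided $d\ge C(Ns)^3\log(Ns\Lambda)$.*

**Remark 1.** Propositions 1 and 2 use neither convexity nor the form of the update. The dimension enters the upper bounds only through the noise level $\sigma$. We do not know whether the same rate is attainable with small batches, or with batches whose size is independent of $d$.

## A Proof of Proposition 1

Write $b=|B|$ and $s=|S|$. By (3), both exceed $k$. Let $(x)_p=x(x-1)\cdots(x-p+1)$.

Symmetrizing $\phi$ changes no $U_a$ and does not increase $\mathbb E\|\phi\|^2$. We may therefore assume that $\phi$ is symmetric.

Apply the Hoeffding decomposition to each coordinate (van der Vaart, 1998, Section 11.4). It gives symmetric functions $\phi_r$ of $r$ samples, each with mean zero in every argument separately, such that
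$$\phi(z_1,\ldots,z_k)=\sum_{I\subseteq[k]}\phi_{|I|}(z_I).$$
Here $\phi_0=\mathbb E\phi$. Terms indexed by different sets of independent samples are orthogonal. In particular, the numbers $\omega_r=\binom kr\mathbb E\|\phi_r\|^2$ sum to $\mathbb E\|\phi\|^2$.

Consider an index set $I$ with $p$ elements in $B$ and $q$ in $S$, where $r=p+q\le k$. A uniform $a$-mixture contains $I$ with probability
$$\frac{(a)_p(k-a)_q}{(b)_p(s)_q}.$$
This is the coefficient of $\phi_r(z_I)$ in $U_a$.

For complex $\zeta$, define
$$U(\zeta)=\sum_{a=0}^k\binom ka\zeta^a(1-\zeta)^{k-a}U_a=\sum_{i=0}^kA_i\zeta^i.$$
Expanding $(1-\zeta)^{k-a}$ shows that $A_i$ is the $i$-th summand in (2). Also $U(1)=U_k$. The error we must bound is therefore $\sum_{i>D}A_i$.

The binomial theorem gives
$$\sum_a\binom ka\zeta^a(1-\zeta)^{k-a}(a)_p(k-a)_q=(k)_r\,\zeta^p(1-\zeta)^q.$$
There are $\binom bp\binom sq$ index sets of type $(p,q)$. By orthogonality,
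$$\mathbb E\|U(\zeta)\|^2=\sum_{r=0}^k\omega_r\sum_{p+q=r}\binom rp\frac{(k)_r}{(b)_p(s)_q}|\zeta|^{2p}|1-\zeta|^{2q}.$$
Since $(k)_r\le(k)_p(k)_q$, the fraction is at most $(k/b)^p(k/s)^q$. Hence
$$\mathbb E\|U(\zeta)\|^2\le\sum_{r=0}^k\omega_r\Big(\frac kb|\zeta|^2+\frac ks|1-\zeta|^2\Big)^r.$$

On the circle $|\zeta|=\rho$, condition (3) bounds the right side by $\mathbb E\|\phi\|^2$. Parseval's identity on that circle yields
$$\sum_i\rho^{2i}\,\mathbb E\|A_i\|^2\le\mathbb E\|\phi\|^2.$$
Thus $\mathbb E\|A_i\|\le\rho^{-i}(\mathbb E\|\phi\|^2)^{1/2}$. Summing over $i>D$ proves the claim. ∎

## B Proof of Proposition 2

Call the blocks of Algorithm 1 *real*. Fix an input $w$, and let $B$ consist of $b_j$ i.i.d. samples independent of $S_1,\ldots,S_j$. Given all these samples, take the total variation distance between the real and ideal level-$j$ output laws. Let $\beta_j$ be the supremum over $w$ of the expectation of this distance. Then $\beta_0=0$.

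**Lemma 1.** *Run a chain of $r$ level-$j$ blocks from a fixed model, on i.i.d. samples independent of $S_1,\ldots,S_j$. The expected total variation distance between the conditional output laws of the real and ideal chains is at most $r\beta_j$.*

*Proof.* In hybrid $i$, the first $i$ blocks are ideal and the rest are real. Hybrids $i-1$ and $i$ differ only in block $i$.

The input to that block is produced by ideal blocks. It depends only on $B_1,\ldots,B_{i-1}$ and internal noise, so it is independent of $B_i$ and the pools. Replacing the block therefore costs at most $\beta_j$ in expectation.

Given the data, both hybrids then apply the same Markov kernel, which cannot increase total variation. Sum over $i$. ∎

Now fix $j\ge1$ and $w$, and write $k=k_j$. Let $\phi(z_1,\ldots,z_k)$ be the mean output of a real chain of $\lambda$ level-$(j-1)$ blocks from $w$, given these samples and the lower pools $S_1,\ldots,S_{j-1}$. Let $\psi$ be the corresponding ideal mean. Both take values in $\mathcal X^2$, so their norms are at most $\sqrt2$. We compare $Y$ with $U_k[\psi]$ in three steps.

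*Sampling error.* Given the data, $\hat U_a$ is an average of $W$ independent vectors with mean $U_a[\phi]$ and norm at most $\sqrt2$. The absolute values of the coefficients in (2) sum to at most $\sum_{i\le D}(2k)^i\le(3k)^D$. Therefore
$$\mathbb E\big\|Y-\operatorname{Ext}_D(U_0[\phi],\ldots)\big\|\le(3k)^D\sqrt{2/W}\le\delta.$$

*Extrapolation error.* Condition on the lower pools. Then $\phi$ is a fixed function, while $B$ and $S_j$ remain i.i.d. We have $|B|\ge\rho^3k$ and $|S_j|\ge4\rho^3k/(\rho-1)$. The two terms in (3) are thus at most $1/\rho$ and $1-1/\rho$. Proposition 1 gives
$$\mathbb E\big\|\operatorname{Ext}_D(U_0[\phi],\ldots)-U_k[\phi]\big\|\le\frac{\sqrt2\,\rho^{-D}}{\rho-1}\le h\rho^{-D}\le\delta.$$
We applied Proposition 1 to the real mean $\phi$. This is why errors from lower levels are never multiplied by the large coefficients in (2).

*Error from lower levels.* The diameter of $\mathcal X^2$ is less than $3$. By Lemma 1, $\mathbb E\|\phi-\psi\|\le3\lambda\beta_{j-1}$ on i.i.d. arguments. Every list in the average $U_k$ is i.i.d., so
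$$\mathbb E\|U_k[\phi]-U_k[\psi]\|\le3\lambda\beta_{j-1}.$$

Two Gaussian laws with covariance $\sigma^2I$ and means $y,y'$ are within total variation distance $\|y-y'\|/(2\sigma)$. Average this bound over $Y$. Projection cannot increase the distance, so the three estimates give
$$\beta_j\le\frac{2\delta+3\lambda\beta_{j-1}}{2\sigma}.$$
Since $\lambda\ge2$ and $\sigma\le1$, induction yields $\beta_j\le\delta(2\lambda/\sigma)^j$. Applying Lemma 1 to the final chain bounds the required distance by
$$h\beta_J\le n\delta(2/\sigma)^J=\frac1{8n}.\qquad∎$$

## C Proof of Theorem 1

**Excess risk.** On $\mathcal X^2$, define
$$\Phi_r(u,v)=\|u-w^*\|^2+2\eta r\,(L(v)-L^*).$$
This function is convex and $(4+2\eta r)$-Lipschitz. We claim that an ideal level-$j$ block, run from any fixed $w$ on i.i.d. samples, satisfies
$$\mathbb E\,\Phi_{\lambda^j}(\text{output})\le\|w-w^*\|^2+e_j,\tag{4}$$
where
$$e_0=\eta^2,\qquad e_j=\lambda e_{j-1}+(4+2\eta\lambda^j)\sigma\sqrt{2d}.$$

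For $j=0$, nonexpansiveness of projection gives
$$\|\mathrm{Update}(w,z)-w^*\|^2\le\|w-w^*\|^2-2\eta\langle g(w,z),w-w^*\rangle+\eta^2.$$
The expected inner product is at least $L(w)-L^*$, which proves (4).

Suppose (4) holds at level $j$. In an ideal chain, each batch is independent of the input to its block. Telescoping (4) over $r$ blocks and using convexity of $L$ gives
$$\mathbb E\,\Phi_{r\lambda^j}(\text{chain output})\le\|w-w^*\|^2+re_j.\tag{5}$$

Take $r=\lambda$. By Jensen's inequality, (5) remains true after averaging the output over internal randomness and over all ordered lists from the batch. This average is $U_{k_{j+1}}[\psi]$, which lies in $\mathcal X^2$. Adding noise and projecting moves it by at most $\sigma\sqrt{2d}$ in expectation. This proves (4) at level $j+1$.

Solving the recursion gives
$$e_J/\lambda^J\le\eta^2+(4+2\eta J)\sigma\sqrt{2d}.$$
Apply (5) with $j=J$ and $r=h$. The expected excess risk of the ideal process is at most
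$$\frac{\|w_0-w^*\|^2}{2\eta n}+\frac\eta2+\Big(\frac2\eta+J\Big)\sigma\sqrt{2d}.$$
Since $\eta\ge1/n$ and $J\le n$, the last term is at most $3\sqrt2/(20n)\le\eta/4$.

The excess risk always lies in $[0,2]$. By Proposition 2, passing to the real algorithm adds at most $1/(4n)\le\eta/4$. This proves part 1.

**Number of samples.** We have $2b_{j-1}\le b_j\le\rho^3\lambda b_{j-1}+1$. Hence $b_j\le2(\rho^3\lambda)^j$ and $\sum_{i\le j}b_i\le2b_j$.

Put $M_0=0$, $M_j=\sum_{i=1}^j|S_i|$ for $1\le j\le J$, and $M_{J+1}=M$. Then $M_j\le2hb_j$ for $j\le J$, and $M\le3hb_J\le6\rho^{3J}n$. Consequently,
$$M_{j+1}\le4h\rho^{3J}\lambda^{j+1}\qquad(0\le j\le J).\tag{6}$$

**Dependency paths.** A level-$j$ block queries only its batch and the pools $S_1,\ldots,S_j$. Its batch is disjoint from those pools.

**Lemma 2.** *A dependency path inside a block queries each sample in the block's batch at most once. It makes at most $D$ such queries in total.*

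*Proof.* This is clear at level $0$. At a higher level, the chains run in parallel, so a path stays within one chain. The blocks of that chain have disjoint batches. By induction, the path queries each sample in the chain's mixture at most once. The mixture contains at most $D$ samples from the batch of the enclosing block. ∎

A path through the whole algorithm meets at most $n/\lambda^j$ level-$j$ blocks. Inside such a block, every queried sample of rank above $M_j$ belongs to its batch. By Lemma 2 and (6), the number of queries on the path with rank above $M_j$ is at most
$$\frac{Dn}{\lambda^j}\le\frac{\Gamma n}{M_{j+1}}.\tag{7}$$
For $m\le M$, choose $j$ with $M_j<m\le M_{j+1}$. For $m>M$ there are no such queries. This proves part 2.

**Work and time.** Each block calls at most $\lambda(D+1)W$ blocks of the next lower level. The total number of queries is therefore at most $Q_0$.

Whenever a node is idle, give it all its queries whose points are already known. A query to node $i$ is then answered within time $2T_i$ of becoming ready. The total time is at most twice the largest sum of response times along a dependency path. By (7), this is at most
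$$2\sum_{j=0}^J\frac{\Gamma n}{M_{j+1}}\,\tau_{M_{j+1}},$$
which proves part 3.

**The two parameter choices.** In both cases, $\log(h/\delta)=O(J\log(dn))$.

For (A), we have $h=4J$, $\rho^{3J}\le e^3$, $D=O(J^2\log(dn))$ and $\log k_J=O(J)$.

For (B), we have $h=1$, $\lambda\rho^{3J}=n^{4/J}$, $D=O(J^3\log(dn)/\log n)$ and $\log k_J=O(\log n)$.

Each case gives $\log Q_0=O(J^4\log(dn))$, and the table follows. ∎

## D Proof of Theorem 2

### D.1 Upper bounds

By (1), every integer $m<\nu$ satisfies
$$\tau_m/m\le t/\nu.\tag{8}$$
In particular, the sample of rank $m$ exists. Put $q=\lceil\log_2n\rceil$, and suppose the parameters satisfy
$$2(J+1)\Gamma q^2n\le\nu.\tag{9}$$
Since $M\le\Gamma n$, this implies $qM<\nu$. By Theorem 1 and (8), one run finishes by time $t$ with excess risk at most $3/(2\sqrt n)$.

If $\mu>0$, we can instead use restarts, as in Hazan and Kale (2014). Split the samples into $q$ classes according to their rank modulo $q$. Run FLEX on the classes in succession, with $\eta=2/(\mu n)$. Start the first run at zero and each later run at the preceding output.

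Each starting point is independent of the data of its run. Let $\Delta_i$ be the expected excess risk after $i$ runs. Strong convexity gives $\|w-w^*\|^2\le2(L(w)-L^*)/\mu$, so Theorem 1 yields
$$\Delta_{i+1}\le\frac{\Delta_i}2+\frac2{\mu n}.$$
Since $\Delta_0\le1$, we obtain $\Delta_q\le5/(\mu n)$.

The $m$-th sample of a class has overall rank at most $qm$. By (8) and (9), all $q$ runs finish by time $t$. Taking the better of the two methods, (9) implies
$$\mathcal E(t)\le5V_n\le5(\nu/n)V_\nu.$$

For choice (A), condition (9) holds whenever $n\le\nu/(C\log^7(2d\nu))$. For choice (B), fix $J\ge\max\{3,4/\gamma\}$. Then (9) holds whenever $n\le\nu/(C_\gamma\nu^\gamma\log^3(2d\nu))$.

Take the largest admissible $n$ below the relevant threshold. Consecutive admissible values differ by a bounded factor, depending only on $\gamma$ in case (B). This gives (a) and (b). The required batch sizes follow from the table.

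If there is no admissible $n$, the threshold is bounded by a constant. Output zero, whose excess risk is at most $1\le\nu V_\nu$. The same bounds follow.

### D.2 Lower bound

Let $m$ attain the minimum in (1). Set
$$R=\lfloor t/\tau_m\rfloor,\qquad K=R+1,\qquad p=2mK\le4\nu,$$
$$a=\min\{p^{-1/2},(8\mu p)^{-1}\}\ge V_\nu/32,\qquad\theta=\frac a{4K}.$$

Let $\mathcal P$ be uniform on $2m$ types. Draw a uniformly random orthonormal family $u_{z,k}$, indexed by types $z$ and $1\le k\le K$. Define
$$\ell(w,z)=\frac12\max\Big\{0,\ \max_{k\le K}\big(a-k\theta-\langle u_{z,k},w\rangle\big)\Big\}+\frac\mu2\|w\|^2.$$
The oracle uses the maximizing piece of smallest index, with the constant piece indexed by zero. Assumption 1 holds.

The point $a\sum_{z,k}u_{z,k}$ is feasible and makes the first term vanish. Thus
$$L^*\le\mu a^2p/2\le a/16.$$

Condition on the types of all samples and on the algorithm's random seed. At least half the types do not occur among the $m-1$ fastest samples. Fix one such type $z$. Every query to a sample of this type takes time at least $\tau_m$.

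For $0\le k\le R$, let *run $k$* be the execution in which the pieces of type $z$ with index above $k$ are deleted. Ignore queries that do not finish by time $t$. Each run then produces at most $\Lambda$ points, counting its queries and its output.

Let $G$ be the event that, for every $k\le R$, every point $w$ of run $k$ satisfies
$$|\langle u_{z,l},w\rangle|<\theta/2\qquad\text{for all }l>k.\tag{10}$$
Run $k$ does not use these vectors. Given all the other vectors, $u_{z,l}$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. For a uniform unit vector $u$ in dimension $d'$ and a fixed $\|w\|\le1$, the spherical cap bound states that $\mathbb P(|\langle u,w\rangle|\ge x)\le2e^{-d'x^2/2}$. Hence
$$\mathbb P(G^c)\le2K^2\Lambda e^{-d\theta^2/16}\le0.1.$$
The last inequality uses $1/\theta\le256\nu^2$ and the assumption on $d$.

We claim that, on $G$, the true execution agrees with run $k$ before time $(k+1)\tau_m$. For $k=0$, no answer of type $z$ arrives before that time.

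For the inductive step, an answer of type $z$ that arrives before $(k+1)\tau_m$ was requested before $k\tau_m$. Its query is therefore a query of run $k-1$. By (10), at its point $w$ and for every $l>k$,
$$a-k\theta-\langle u_{z,k},w\rangle>a-(k+\tfrac12)\theta>a-l\theta-\langle u_{z,l},w\rangle.$$
Deleting the pieces above $k$ does not change this answer. This proves the claim.

Since $t<(R+1)\tau_m$, the true output $\hat w$ is the output of run $R$. On $G$,
$$\ell(\hat w,z)\ge\tfrac12(a-K\theta-\theta/2)\ge5a/16.$$
All losses are nonnegative. Averaging over the types gives
$$\mathbb E L(\hat w)\ge\tfrac12\cdot0.9\cdot\tfrac{5a}{16}\ge a/8.$$
The expected excess risk is at least $a/16\ge V_\nu/512$. Some fixed orthonormal family therefore attains this bound. ∎

## E Proof of Proposition 3

Let $\mathcal P$ be uniform on $16m$ types. Set
$$K=64m+R,\qquad a=\frac1{2\sqrt K},\qquad\theta=\frac a{4K},\qquad\alpha=\frac1{8\sqrt m}.$$
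Then $a\le\alpha/2$. Draw a uniformly random orthonormal family $v_1,\ldots,v_{16m},u_1,\ldots,u_K$. Define
$$f(w)=\max_{k\le K}\big(a-k\theta-\langle u_k,w\rangle\big),\qquad r(w)=\alpha-\frac1{16m}\sum_z\langle v_z,w\rangle,$$
$$\ell(w,z)=\tfrac12\big(\alpha-\langle v_z,w\rangle\big)_++\tfrac14\big(f(w)-r(w)\big)_+.$$
Break ties as in Appendix D.2.

These losses are convex, with subgradients of norm at most $1$. They all vanish at the feasible point $\alpha\sum_zv_z+a\sum_ku_k$, so $L^*=0$. By Jensen's inequality,
$$L(w)\ge\tfrac12r(w)_++\tfrac14(f(w)-r(w))_+\ge\tfrac14f(w).\tag{11}$$

Condition on the sample types and the random seed. In run $0$, delete the second term of the loss. In run $k\ge1$, keep only the first $k$ pieces of $f$. The union bound in Appendix D.2 shows that, with probability at least $0.9$, both of the following hold:

- For every $k\le R$, all points of run $k$ satisfy $|\langle u_l,w\rangle|<\theta/2$ for $l>k$.
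- All first-phase points of run $0$ satisfy $|\langle v_z,w\rangle|<\theta/2$ for every type $z$ absent from the $m$ first-phase samples.

The second statement uses the fact that the first phase of run $0$ does not involve those $v_z$.

Work on this event. At most $m$ types occur in the first phase, and their inner products $\langle v_z,w\rangle$ sum to at most $\sqrt m$. Every first-phase point of run $0$ therefore satisfies
$$r(w)\ge\alpha-\frac{\sqrt m}{16m}-\frac\theta2=\frac\alpha2-\frac\theta2\ge a-\frac\theta2>f(w).$$
The second term of the loss is inactive at these points. Thus the true execution and all the runs have the same first phase, and the same queries in the first synchronous round.

The induction of Appendix D.2 now applies round by round. The answers through round $k$ agree with those of run $k$. The output is therefore that of run $R$, and
$$f(\hat w)\ge a-(R+1)\theta-\theta/2\ge5a/8.$$
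By (11), the expected excess risk is at least $0.9\cdot5a/32\ge c/\sqrt{m+R}$. ∎

## F Proof of Corollary 1

Let $T_{(i)}$ be the ordered response times and $H_N$ the $N$-th harmonic number. We have $\mathbb E T_{(i)}=\sum_{l=0}^{i-1}(N-l)^{-1}$. The summands increase, so
$$i/N\le\mathbb E T_{(i)}\le iH_N/N.$$
Grouping the indices into dyadic intervals gives $\mathbb E\max_iT_{(i)}/i=O(\log^2(2N)/N)$. Since $\tau_m=T_{(\lceil m/s\rceil)}$,
$$\mathbb E\max_{m\le Ns}\frac{\tau_m}m\le\mathbb E T_{(1)}+\frac2s\,\mathbb E\max_i\frac{T_{(i)}}i=O\Big(\frac{s+\log^2N}{Ns}\Big).$$
Apply Theorem 1 with choice (A) and the largest admissible $n\le Ns/121$. This proves the upper bound.

For the lower bound, apply Proposition 3 with $m=R=\lfloor c'Ns\rfloor$. Choose the constant $c'>0$ small enough that the resulting risk bound exceeds the target accuracy. A warm-start schedule must then spend more than $R$ rounds with cohorts holding more than $m$ samples. Each such round lasts at least $\tau_{m+1}$, whose expectation is at least $(m+1)/(Ns)\ge c'$. The expected time is $\Omega(Ns)$. ∎
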